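# A robust adaptive estimator of multivariate location and shape with oracle rates under elliptical models

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article determines how accurately the location and shape of an elliptical distribution can be estimated from a finite, contaminated sample, and shows that the density generator need not be known. We consider unimodal generators under a regularity condition that holds, with an absolute constant, for all log-concave generators and all $t$ distributions with at least one degree of freedom. The Fisher information may be infinite. For every such generator, every dimension $p\ge2$, every sample size $n$ above a large multiple of $p^2$ and every small total variation contamination $\varepsilon$, we find the minimax errors of an oracle who knows the generator, up to factors that depend only on the constant in the condition. If $\varepsilon$ is given, one affine equivariant estimator with data-dependent weights attains these errors for all the generators. A second version does not need $\varepsilon$. It keeps the oracle rates on clean data, and for $\varepsilon\ge1/n$ it adds only $\log\log(n\varepsilon+e)$ to the number of parameters. This version has the maximum breakdown point and can be tuned to be fully efficient at the normal model. The construction is theoretical, and no fast algorithm is offered.

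AMS subject classification: 62H12, 62F35, 62C20.

Key words and phrases: adaptive estimation, elliptical distribution, high breakdown point, minimax rate, minimum volume ellipsoid (MVE), non-regular model.

## 1 Introduction

Robust estimators of multivariate location and scatter usually weight each observation according to its Mahalanobis distance. The weight function decides at which distributions the estimator is accurate. Rousseeuw and van Zomeren [21] use a fixed cut-off. Gervini [9] computes the cut-off from the empirical distribution of the distances, in order to combine the breakdown point of an initial estimator with full efficiency at the normal model, and then examines the efficiency obtained at other elliptical models. His weights are built around one reference distribution, the normal. This raises a broader question. Can weights learned from the distances do as well as knowledge of the true elliptical model, at the given sample size and dimension and in the presence of outliers?

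Two kinds of partial answers are available in the multivariate case. The first is asymptotic and assumes clean data, a fixed dimension and finite Fisher information; see Bickel [1] and Hallin, Oja and Paindaveine [11]. The second consists of finite-sample bounds that extend the normal-theory rates, exactly or nearly, to elliptical distributions [4, 15, 17]. These rates can be far from optimal for a particular generator. For a normal distribution truncated to an ellipsoid, which is what hard rejection leaves behind, the optimal rate in fixed dimension is $n^{-1}$ rather than $n^{-1/2}$.

More is known about the center of a symmetric univariate density. Gupta, Lee and Price [10] prove finite-sample bounds in terms of a smoothed Fisher information, and mention a finite-sample theory for elliptical distributions as an open question. Kao, Xu and Zhang [14] adapt to several non-regular densities. Compton and Valiant [6] attain the known-density rate, up to logarithms, for mixtures of log-concave densities by testing symmetry about candidate centers. They also show that this cannot be done for all symmetric unimodal densities. Wang and Gao [25] obtain sharp rates for log-concave densities by means of dyadic quantile gaps. These last two papers are the closest to ours, and both ideas, symmetry tests and geometric quantile gaps, reappear below.

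We answer the multivariate question, up to constant factors, for $n$ at least a large multiple of $p^2$, small contamination, and generators satisfying conditions (U) and (K) of Section 4. Location, shape and generator are all unknown. The optimal errors are given by the explicit formula (6), and the constants do not depend on the dimension.

The formula appears to be new even for a known generator. For the uniform distribution on an ellipsoid it gives Mahalanobis error $p^{3/2}/n+\varepsilon$ for location and Frobenius error $p^2/n+\varepsilon$ for shape. It also shows that the optimal error can be of larger order than the sum of the clean-data error and the asymptotic bias.

The main new steps are a family of reflections that detect any error in shape whatever the error in location (Lemma 4), and a lower bound in which the unknown shape absorbs the information in the $p^2$ or so outermost observations (Lemma 6). Our aim is to establish what is attainable. The estimator splits the sample, involves large constants and requires global optimization, so it is not proposed for routine use.

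## 2 The estimator

Let $x_1,\dots,x_n$ be a sample in $\mathbb R^p$, $p\ge2$. Write $d(x,t,V)=\{(x-t)'V^{-1}(x-t)\}^{1/2}$ and
$$\Theta=\{\theta=(t,V): t\in\mathbb R^p,\ V\text{ symmetric positive definite},\ |V|=1\}.$$
The norm of a matrix is the Frobenius norm. Shapes are compared in the affine invariant metric $\delta(V,\Gamma)=\|\log(\Gamma^{-1/2}V\Gamma^{-1/2})\|$. Throughout, the index $k=1$ refers to location and $k=2$ to shape, so that $p^k$ is the order of the number of parameters.

Fix a contamination level $\varepsilon\ge0$ and a number $\tau\ge3$, where $e^{-\tau}$ is the tolerated probability of failure. Form three consecutive blocks of $N=\lfloor n/3\rfloor$ observations, numbered 0, 1 and 2. Put $q_j=160^{-j}$ and let $J$ be the largest integer such that
$$q_{J+1}\ge C_1\{(p^2+\tau)/N+\varepsilon\}.\tag{1}$$
Here $C_1$, and $C_2$ below, are absolute constants fixed in the proof of Theorem 2. We call $(\varepsilon,\tau)$ *admissible* if $J\ge1$.

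**The weights.** For $1\le j\le J+1$, let $s_j$ be the infimum of those $s$ for which some ellipsoid $\{d(\cdot,\theta)\le s\}$, $\theta\in\Theta$, misses at most $Nq_j$ points of block 0. These are the radii of MVEs [20] with increasing coverage, or generalized quantiles in the sense of [8]. Suppose that $0<s_1<\dots<s_{J+1}$. For $j,l\le J$ define
$$\hat b_{2j}=\frac{s_{j+1}^p}{s_{j+1}^p-s_j^p},\qquad \hat b_{1j}=\frac{\sqrt p\,\hat b_{2j}}{s_{j+1}},\qquad w_{kj}=\max_{i\le j}\hat b_{ki},\qquad \hat{\mathcal I}_{kl}=\sum_{j\le l}q_jw_{kj}^2,$$
and
$$\hat\rho_k=\min_{1\le l\le J}\left\{\left(\frac{p^k+\tau}{N\hat{\mathcal I}_{kl}}\right)^{1/2}+\frac{\varepsilon}{q_lw_{kl}}\right\}.\tag{2}$$
With $l_k$ the smallest minimizer in (2) and $w_{k0}=0$, the weight functions are
$$W_k(r)=\sum_{j\le l_k}(w_{kj}-w_{k,j-1})\,1\{r>s_j\}.$$
They are bounded and non-decreasing, and they will multiply signs rather than observations.

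**Shape and location.** Given $\theta,\theta'\in\Theta$, let $O$ be an affine involution that preserves $d(\cdot,\theta)$, and let $Q$ be a polynomial of degree at most two with $Q\circ O=-Q$. Consider
$$\varphi(x)=W_k\big(\min\{d(x,\theta),d(x,\theta'),d(Ox,\theta')\}\big)\operatorname{sign}Q(x).\tag{3}$$
Since $\varphi\circ O=-\varphi$, a large average of $\varphi$ is evidence against elliptical symmetry with parameter $\theta$.

Let $\Upsilon_2(\theta)$ be the largest average over block 2 of a function (3) with $k=2$, as $\theta'$, $O$ and $Q$ vary. The shape estimator $\hat V$ is the shape component of a minimizer of $\Upsilon_2$.

Next let $\Upsilon_1(t)$ be the largest average over block 1 of a function (3) with $k=1$, $\theta=(t,\hat V)$, $\theta'=(t',\hat V)$ and $Ox=2t-x$, as $t'$ and $Q$ vary. Such a $Q$ has degree at most one. The location estimator $\hat t$ is a minimizer of $\Upsilon_1$.

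Both minima exist, because the criteria take finitely many values. The criteria are weighted relatives of halfspace depth [23] and shape depth [18]. We attach to $(\hat t,\hat V)$ the region
$$\mathcal C(\varepsilon,\tau)=\{(t,V)\in\Theta: d(\hat t,t,V)\le2C_2\hat\rho_1,\ \delta(\hat V,V)\le2C_2\hat\rho_2\}.$$
If $(\varepsilon,\tau)$ is not admissible, or the $s_j$ are not positive and strictly increasing, we set $\mathcal C(\varepsilon,\tau)=\Theta$.

**Unknown contamination.** To remove $\varepsilon$ we intersect these regions, as in Lepskii's method [16]. For $i\ge0$ let
$$\varepsilon_i=(2^i-1)/n,\qquad\tau_i=\tau+2\log(2i+2),\qquad\mathcal C_i=\mathcal C(\varepsilon_i,\tau_i).$$
Let $\kappa(\theta)$ be the $\lfloor(n+p+1)/2\rfloor$-th smallest of the $n$ distances $d(x_i,\theta)$. Put $\mathcal A=\{\theta:\kappa(\theta)\le n\inf_\Theta\kappa\}$, or $\mathcal A=\Theta$ if this set is empty. Let $\mathcal D$ be the first non-empty set in the sequence
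$$\mathcal A\cap\bigcap_{i\ge j}\mathcal C_i,\qquad j=0,1,\dots$$
Take any preferred affine equivariant estimator $\tilde\theta$, for instance the sample mean with the shape of the sample covariance. The final estimator $(t_n,V_n)$ is $\tilde\theta$ if $\tilde\theta\in\mathcal D$, and a point of $\mathcal D$ otherwise. This last step is a form of He's cross-checking [12].

All choices are made by fixed measurable rules, in the coordinates in which the first $p+1$ affinely independent observations form the standard simplex. These observations belong to block 0 when $s_1>0$. The estimators are then affine equivariant on samples that do not lie in a hyperplane.

## 3 Global robustness

We use the finite-sample replacement breakdown point. It is the least fraction of the sample whose replacement can make the location unbounded, or send an eigenvalue of the scatter to zero or infinity. The usual assumption is the following.

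(GP) $n\ge p+1$, and no hyperplane contains more than $p$ sample points.

**Theorem 1** *Under (GP), for any $\tau$ and $\tilde\theta$, the estimators $t_n$, $V_n$ and $\kappa^2(t_n,V_n)V_n$ have breakdown point at least $\lfloor(n-p+1)/2\rfloor/n$.*

By Davies [7], no affine equivariant scatter estimator has a larger breakdown point.

## 4 Behavior under elliptical models

Let $P_{\mu,\Sigma}$ have density $|\Sigma|^{-1/2}h(d(x,\mu,\Sigma))$, and let $\Gamma=\Sigma/|\Sigma|^{1/p}$ be its shape. The observations are independent, with a common distribution $F$ in
$$\mathcal V_\varepsilon(\mu,\Sigma)=\{F:\ \sup_B|F(B)-P_{\mu,\Sigma}(B)|\le\varepsilon\}.$$
This set contains the gross-error neighborhood of size $\varepsilon$. The errors of an estimate $(t,V)\in\Theta$ are
$$L_1=d(t,\mu,\Sigma),\qquad L_2=\delta(V,\Gamma).$$
Our first result needs only unimodality.

(U) The generator $h$ is non-increasing.

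**Theorem 2** *The absolute constants $C_1,C_2$ can be chosen so that the following holds. Under (U), if $(\varepsilon,\tau)$ is admissible and $F\in\mathcal V_\varepsilon(\mu,\Sigma)$, then with probability at least $1-e^{-\tau}$ the pair $(\hat t,\hat V)$ is defined and*
$$d(\hat t,\mu,\Gamma)\le C_2\hat\rho_1,\qquad\delta(\hat V,\Gamma)\le C_2\hat\rho_2\le1.\tag{4}$$

Thus $\mathcal C(\varepsilon,\tau)$ is a finite-sample confidence region for $(\mu,\Gamma)$, valid near every unimodal elliptical distribution.

### 4.1 Oracle rates

Under $P_{\mu,\Sigma}$ the distance $R=d(X,\mu,\Sigma)$ has density $g(r)=p\omega r^{p-1}h(r)$, where $\omega$ is the volume of the unit ball. Let $T(r)=\Pr(R>r)$. Define $r_q$ by $T(r_q)=q$, and let $r_0\le\infty$ be the right endpoint of the support. Put
$$\psi(r)=-\frac{rh'(r)}{p\,h(r)},\qquad a(r)=1+\frac{rg(r)}{p\,T(r)}.$$
We use the following condition, with a constant $K\ge1$.

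(K) The function $h$ is locally absolutely continuous on $(0,r_0)$, and

1. $\psi\le Ka$ almost everywhere on $(r_{1/2},r_0)$;
2. $r_{q/2}\le Kr_q$ for $0<q\le3/4$;
3. $E[\psi^2(R)R^{-2}1\{R<r_{1/2}\}]\le Kr_{1/2}^{-2}$.

A jump of $h$ at $r_0$ is allowed. The univariate counterexample in [6] suggests that some restriction beyond (U) is unavoidable.

**Lemma 1** *Conditions (U) and (K) hold with $K=4$ for every log-concave elliptical density. They hold with an absolute constant $K$ for every multivariate $t$ distribution with $\nu\ge1$ degrees of freedom.*

The role of the Fisher information is played by
$$\mathcal I_k(q)=\int_q^{1/2}b_k^2(u)\,du,\qquad b_1(q)=\frac{\sqrt p\,a(r_q)}{r_q},\quad b_2(q)=a(r_q).\tag{5}$$
The rates are
$$\rho_k(\varepsilon,\tau)=\min_{(p^2+\tau)/n\,\le\, q\,\le\,1/4}\left\{\left(\frac{p^k+\tau}{n\,\mathcal I_k(q)}\right)^{1/2}+\frac{\varepsilon}{q\,b_k(q)}\right\}.\tag{6}$$

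In the next two theorems, $c$ and $C$ are positive constants that depend only on $K$.

**Theorem 3** *Assume (U), (K), $\tau\ge3$ and $(p^2+\tau)/n+\varepsilon\le c$. Let $F\in\mathcal V_\varepsilon(\mu,\Sigma)$.*

1. *With probability at least $1-e^{-\tau}$, the errors of $(\hat t,\hat V)$ satisfy $L_k\le C\rho_k(\varepsilon,\tau)$ for $k=1,2$.*
2. *Suppose that $\varepsilon=0$ or $\varepsilon\ge1/n$. With probability at least $1-e^{-\tau}$, the errors of $(t_n,V_n)$ satisfy*
$$L_k\le C\rho_k\big(\varepsilon,\ \tau+\log\log(n\varepsilon+e)\big),\qquad k=1,2.$$

**Theorem 4** *Assume (U), (K), $\tau\ge3$ and $(p^2+\tau)/n+\varepsilon\le c$. Let $k\in\{1,2\}$. For every estimator, even one that depends on $h$, $\varepsilon$ and $\tau$, there are $\mu$, $\Sigma$ and $F\in\mathcal V_\varepsilon(\mu,\Sigma)$ such that*
$$\Pr\{L_k\ge c\,\rho_k(\varepsilon,\tau)\}>e^{-\tau}.$$

The lower bound holds for each generator separately. Hence (6) is the minimax rate of each of these models, and not knowing which model holds costs only a constant factor.

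*Remark.* The iterated logarithm in Theorem 3 vanishes when $\varepsilon=0$. It affects only the constant when $p^k+\tau\ge\log\log n$. We do not claim that it is necessary in the remaining cases.

### 4.2 Examples

Take $\tau=3$. If $h$ has no jump at $r_0$, identity (7) below gives $b_2(q)=q^{-1}\int_0^q\psi(r_u)\,du$. Hardy's inequality then gives $\mathcal I_2(0)\le4E\psi^2(R)$. In all cases $\mathcal I_1\le p\,\mathcal I_2/r_{1/2}^2$.

For the normal distribution and the $t$ distributions with $\nu\ge1$ we have $E\psi^2(R)\le2$, and $r_{1/2}$ and $r_{1/4}$ are of order $\sqrt p$. We recover the familiar rates
$$\rho_1\asymp\sqrt{p/n}+\varepsilon,\qquad\rho_2\asymp p/\sqrt n+\varepsilon .$$

Now let $h(r)$ be proportional to $\{1-(r/\sqrt p)^p\}^\alpha$ on $[0,\sqrt p)$, with $0\le\alpha<1$. This generator is log-concave. With $\lambda=(1-\alpha)/(1+\alpha)$, direct computation gives $qb_k(q)\asymp q^{(1-\lambda)/2}$ and $\mathcal I_k(q)\asymp q^{-\lambda}$. Therefore, with constants depending on $\alpha$,
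$$\rho_k\asymp\Big(\frac{p^k}{n}\Big)^{1/2}\Big(\frac{p^2}{n}\Big)^{\lambda/2}+\varepsilon^\lambda\Big(\frac{p^k}{n}\Big)^{(1-\lambda)/2}+\varepsilon .$$
The case $\alpha=0$ is the uniform distribution on an ellipsoid, with the rates quoted in the introduction. For $0<\alpha<1$ and $p^2/n\ll\varepsilon\ll p/\sqrt n$, the middle term of $\rho_2$ dominates both the clean-data error and the asymptotic bias. In this range the contamination can hide the edge of the support, which is where most of the information lies.

### 4.3 Asymptotic efficiency

At regular models the constant factor can be removed asymptotically.

**Theorem 5** *Fix $p$ and a generator satisfying (U), (K) and $\mathcal I_2(0)<\infty$. Let $F=P_{\mu,\Sigma}$, and let $\tau\to\infty$ with $\tau/n\to0$. If $\tilde\theta$ is $n^{1/2}$-consistent for $(\mu,\Gamma)$, then $\Pr\{(t_n,V_n)=\tilde\theta\}\to1$.*

With the sample moments as $\tilde\theta$, the estimator is therefore fully efficient for location and shape at the normal model, while Theorems 1 and 3 continue to apply.

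## A Proofs

We write $\lesssim$ and $\asymp$ for relations that hold up to constants depending only on $K$. In Lemmas 2–4 and the proof of Theorem 2 the constants are absolute. The following known facts will be used.

* **Empirical processes** ([24, Theorems 2.6.7 and 2.14.1], [2, Theorem 12.5]). Let a VC-subgraph class of index $v$ have envelope $G\le w$. Then, with probability at least $1-e^{-\tau}/3$, the empirical measure $F_N$ satisfies
$$\sup_\varphi|F_N\varphi-F\varphi|\le C\{((v+\tau)FG^2/N)^{1/2}+\tau w/N\}.$$
Boolean combinations of a bounded number of positivity sets of functions from a $v$-dimensional linear space form a VC class of index $O(v)$.
* **Harris's inequality** [2, Theorem 2.15]. Two events that are increasing in the same independent real variables are non-negatively correlated.
* **John's theorem** [13]. The ellipsoid of least volume containing a finite set that affinely spans $\mathbb R^p$ is unique. It is also the least ellipsoid containing some subset of at most $p(p+3)/2$ points.
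* **Gaussian Poincaré inequality in $L^4$** [19]. For $Z$ standard normal and $f$ locally Lipschitz and integrable, $E|f(Z)-Ef(Z)|^4\le CE\|\nabla f(Z)\|^4$.
* **Le Cam's inequality** [22, Chapter 2]. If two laws have affinity $\int\sqrt{dP\,dP'}=A$, the error probabilities of any test between them sum to at least $1-\sqrt{1-A^2}\ge A^2/2$.

Put $H(r)=a(r)T(r)=T(r)+\omega r^ph(r)$. Under (U) we have $0\le H\le1$ and $dH=\omega r^p\,dh$. When $h$ is locally absolutely continuous,
$$H'=-\psi g\quad\text{on }(0,r_0),\qquad\frac{d}{dq}H(r_q)=\psi(r_q).\tag{7}$$
Under (K), the last derivative lies between $0$ and $KH(r_q)/q$ for $q\le1/2$. Since $H(r_q)=qb_2(q)$, the functions $qb_k(q)$ are continuous and non-decreasing, and
$$b_k(q')\asymp b_k(q)\quad(q/2\le q'\le q\le1/2).\tag{8}$$
It follows that, for $q\le1/4$,
$$\mathcal I_k(q)\gtrsim qb_k^2(q),\qquad\mathcal I_k(q/2)\asymp\mathcal I_k(q),\qquad\mathcal I_k(1/4)\asymp b_k^2(1/4).\tag{9}$$
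Note also that $\mathcal I_2(q)\ge1/4$.

**Proof of Lemma 1** In both cases $h$ is non-increasing and $\psi$ is non-decreasing. By (7), $H(r)\ge\int_r^{r_0}\psi g\ge\psi(r)T(r)$, so $\psi\le a$.

If $h$ is log-concave, then $\psi(r)/r$ is non-decreasing. Since $a(r_{1/2})\le2$, part 3 of (K) holds with $K=4$. Moreover $g$, and hence $T$, is log-concave, and $T(0)=1$. Thus $r_{q/2}/r_q\le\log(2/q)/\log(1/q)<4$ for $q\le3/4$.

For the $t$ distributions, $R^2/p$ has an $F(p,\nu)$ distribution, and the laws of its logarithm are tight over $p\ge2$, $\nu\ge1$. Part 3 follows from $E\{\psi^2(R)/R^2\}=(p+\nu)/\{p(p+\nu+2)\}$. Since $\psi$ increases, $\log R$ has a log-concave density. Hence $r_{q/2}/r_q$ is non-decreasing in $q$, and it is bounded at $q=3/4$ by tightness. □

**Proof of Theorem 1** We use the standard argument for the MVE. Replace fewer than $\lfloor(n-p+1)/2\rfloor$ points. At least $\lfloor(n+p+1)/2\rfloor$ original points remain, so $\inf\kappa$ is bounded uniformly over the replacements.

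Every ellipsoid $\{d(\cdot,\theta)\le\kappa(\theta)\}$ contains at least $p+1$ original points. By (GP) it contains a ball whose radius is bounded below in terms of the original sample. Thus $\inf\kappa>0$, and $\kappa(t_n,V_n)\le n\inf\kappa$.

The ellipsoid belonging to $(t_n,V_n)$ therefore has bounded volume and semi-axes bounded below. Its semi-axes are then bounded above. Its center is bounded too, because it contains an original point. □

In the proofs of Theorems 2, 3 and 5 we take $\mu=0$ and $\Sigma=\mathrm I$, by equivariance, and write $P=P_{0,\mathrm I}$. Theorem 2 requires three lemmas.

**Lemma 2** *Under the assumptions of Theorem 2, if $C_1$ is large enough, then with probability at least $1-e^{-\tau}/3$,*
$$q_j/4\le T(s_j)\le20q_j\qquad(1\le j\le J+1).\tag{10}$$
*In particular $s_1>0$ and $0<T(s_{j+1})\le T(s_j)/2$ for $j\le J$.*

**Proof** Couple block 0 with a sample $Y_1,\dots,Y_N$ from $P$, so that the pairs are independent and each differs with probability at most $\varepsilon$. By (1) and Chernoff's bound, at most $Nq_{J+1}/2$ pairs differ, except with probability $e^{-cNq_{J+1}}$. Similarly, at most $Nq_j/2$ of the $\|Y_i\|$ exceed $r_{q_j/4}$, except with probability $e^{-cNq_j}$. On these events $s_j\le r_{q_j/4}$.

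Let $E$ be an ellipsoid of least volume among those that miss at most $2Nq_j$ of the $Y_i$. On the first of the above events its volume is at most $\omega s_j^p$. By (U), centered balls have the largest probability among sets of a given volume, so $T(s_j)\le P(E^c)$.

To bound $P(E^c)$ without a logarithmic loss we use the subsampling device of Clarkson and Shor [5]; see also [3]. Let $S$ contain each index independently with probability $1/2$. Let $E_S$ be the least ellipsoid containing $\{Y_i:i\in S\}$, or $\mathbb R^p$ if these points do not span. By John's theorem, $E_S=E$ whenever $S$ includes a certain set of at most $p(p+3)/2\le Nq_j$ indices and excludes the points missed by $E$. Given the sample, this has probability at least $2^{-3Nq_j}$.

On the other hand, given $S$, the points with indices outside $S$ are independent of $E_S$. Therefore
$$\begin{aligned}2^{-3Nq_j}\Pr\{P(E^c)>20q_j\}&\le\Pr\{P(E_S^c)>20q_j,\ E_S\text{ misses at most }2Nq_j\text{ points}\}\\&\le\Pr\{\mathrm{Bin}(N,10q_j)\le2Nq_j\}\le2^{2Nq_j}e^{-5Nq_j}.\end{aligned}$$
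So $\Pr\{P(E^c)>20q_j\}\le e^{-Nq_j}$. Sum the exceptional probabilities over $j$ and use $Nq_{J+1}\ge C_1\tau$. □

**Lemma 3** *Assume (U). Let $0<s<s'$, $T(s')\le T(s)/2$ and $b=s'^p/(s'^p-s^p)$. For $\sigma\ge0$,*
$$\int_s^\infty\{h(r)-h(r+\sigma r)\}\,p\omega r^{p-1}dr\ge cT(s)\min(1,p\sigma b),$$
$$\int_s^\infty\{h(r)-h(r+\sigma)\}\,p\omega r^{p-1}dr\ge cT(s)\min(1,p\sigma b/s').$$

**Proof** By (U), $T$ is a convex function of $r^p$. Hence, for $s''\ge s$,
$$T(s)-T(s'')\ge\frac{T(s)}2\min\Big\{1,\frac{s''^p-s^p}{s'^p-s^p}\Big\}\ge\frac{T(s)}2\min\Big\{1,\frac{p(s''-s)(b-1)}{s}\Big\}.\tag{11}$$

The first integral equals $T(s)-(1+\sigma)^{-p}T(s+\sigma s)$. It is at least $T(s)-T(s+\sigma s)$, and also at least $T(s)\min(1,p\sigma)/2$.

The second integral equals
$$\int_s^\infty g(r)\big[1-(1-\sigma/r)^{p-1}1\{r>s+\sigma\}\big]dr .$$
It is at least $T(s)-T(s+\sigma)$. Restricting it to $(s,s')$ shows that it is also at least $T(s)\min\{1,(p-1)\sigma/s'\}/4$.

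In each case combine the two bounds, using (11) and $\max(1,b-1)\ge b/2$. □

**Lemma 4** *Let $(t,V)\in\Theta$, and give the unit sphere its uniform probability measure.*

1. *There is a set of unit vectors $u$, of measure at least $c$, on which, for all $r>0$ and $\lambda\ge0$,*
$$d(ru,\lambda t,V)\ge r,\qquad\|2t-ru\|\ge r+c\|t\|/\sqrt p .$$
2. *There are an affine involution $O$ preserving $d(\cdot,t,V)$ and a set of unit vectors $u$, of measure at least $c$, on which, for all $r>0$,*
$$d(ru,t,V)\ge r,\qquad\|O(ru)\|\ge r\big[1+c\min\{\delta(V,\mathrm I),1\}/p\big].$$

**Proof** After an orthogonal transformation, $V^{-1}=\operatorname{diag}(m_i)$ and all $t_i\ge0$. Put $\ell_i=\log m_i$, so that $\sum\ell_i=0$ and $\|\ell\|=\delta(V,\mathrm I)$. Write $u=Z/\|Z\|$ with $Z$ standard normal. We use two observations.

(a) If $\sum y_i\ge0$, then $\sum y_iZ_i^2\ge c\|y\|$ with probability at least $c$. Indeed, $Y=\sum y_i(Z_i^2-1)$ has mean zero and $EY^4\le15(EY^2)^2$. Hence $EY^+\ge c(EY^2)^{1/2}$, and the Paley–Zygmund inequality applies to $Y^+$.

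(b) Given $|Z_1|,\dots,|Z_p|$, two linear forms in $Z$ with non-negative coefficients are both non-positive with probability at least $1/4$. This is Harris's inequality for the signs.

Since $\sum m_i\ge p$, the event $A_1=\{\sum(m_i-1)Z_i^2\ge0\}$ has probability at least $c$. If $A_1$ occurs and $\sum m_it_iZ_i\le0$, expanding the square gives $d(ru,\lambda t,V)\ge r$.

For part 1, by (b) we may also require $t'u\le0$ and keep probability at least $c$. Remove the event $|t'u|<c'\|t\|/\sqrt p$, whose probability is $O(c')$, with $c'$ small. Then use $\|2t-ru\|\ge r-2t'u$.

For part 2, if $\ell=0$ take $O$ to be the identity. Otherwise, suppose that exactly $j$ of the $\ell_i$ are positive and at least $j$ are negative; the opposite case is symmetric. Pair the positive entries with the $j$ most negative ones, and call these two subvectors $\ell_+$ and $\ell_-$. The unpaired entries have moduli at most $\|\ell_-\|/\sqrt j$, and their moduli sum to at most $\sqrt j\|\ell_+\|$. Their squares therefore sum to at most $\|\ell_+\|\|\ell_-\|$. It follows that $\|\ell_+\|^2+\|\ell_-\|^2\ge2\|\ell\|^2/3$.

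Let $\pi$ exchange the paired indices and fix the others. Put $n_i=m_i/m_{\pi(i)}$ and define
$$(Ox)_{\pi(i)}=t_{\pi(i)}-\sqrt{n_i}\,(x_i-t_i).$$
This is an involution that preserves $d(\cdot,t,V)$, and
$$\|O(ru)\|^2\ge r^2\sum n_iu_i^2-2r\sum\sqrt{n_i}\,\big(t_{\pi(i)}+\sqrt{n_i}\,t_i\big)u_i .\tag{12}$$

We have $\sum n_i\ge p$. In each pair the larger $n_i-1$ is at least $|\ell_i|+|\ell_{\pi(i)}|$, so $\sum(n_i-1)^2\ge2\|\ell\|^2/3$. By (a), the event $A_2=\{\sum(n_i-1)Z_i^2\ge c\|\ell\|\}$ has probability at least $c$.

Each $n_i-1$ is zero or has the sign of $\ell_i$. So $A_1$ and $A_2$ are both increasing in the independent variables $\operatorname{sign}(\ell_i)Z_i^2$, and $\Pr(A_1\cap A_2)\ge c^2$ by Harris's inequality. By (b), at the cost of a factor $1/4$, we may also require that $\sum m_it_iZ_i$ and the last sum in (12) be non-positive. Finally remove the event $\|Z\|^2>Cp$, with $C$ large. On what remains, $\|O(ru)\|^2\ge r^2(1+c\|\ell\|/p)$. □

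**Proof of Theorem 2** Condition on block 0 and assume (10). Since $\hat{\mathcal I}_{kJ}\ge q_Jw_{kJ}^2$, taking $l=J$ in (2) and using (1) gives
$$\hat\rho_kw_{kJ}\le2C_1^{-1/2}.\tag{13}$$

We treat $k=2$ first. We then treat $k=1$, conditioning also on block 2 and assuming the bound for $k=2$. The two arguments are parallel. Put $\theta_*=(0,\mathrm I)$ if $k=2$ and $\theta_*=(0,\hat V)$ if $k=1$. Abbreviate $l=l_k$, $w_j=w_{kj}$ and $\hat{\mathcal I}=\hat{\mathcal I}_{kl}$. Summation by parts gives
$$\hat{\mathcal I}/2\le\sum_{j\le l}q_j(w_j^2-w_{j-1}^2)\le\hat{\mathcal I}.\tag{14}$$

*The envelope.* Let $G(x)=W_k(d(x,\theta_*))$. We claim that $PG^2\le C\hat{\mathcal I}$. By (14), it suffices to show that $P\{d(X,\theta_*)>s_j\}\le Cq_j$. For $k=2$ this is (10).

For $k=1$, let $M=\hat V^{-1}$, $L=\delta(\hat V,\mathrm I)$ and $w=w_{2J}\ge1$. By (13) and the bound for $k=2$, we can make $wL$ smaller than any given absolute constant by taking $C_1$ large. Write $X=RU$, with $U$ uniform on the sphere, and put $Y=pU'(M-\mathrm I)U/2$. Then $d(X,\theta_*)\le Re^{Y/p}$.

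Since $p\log(s_{i+1}/s_i)\ge1/\hat b_{2i}\ge1/w$, the inequality $Re^{Y/p}>s_j$ implies $R>s_{j-\lceil wY^+\rceil}$ whenever this index is positive. Whether or not it is positive, (10) yields
$$P\{d(X,\theta_*)>s_j\mid U\}\le20q_j160^{\lceil wY^+\rceil}\le Cq_j(1+160^{wY}).$$
Let $\lambda=(w\log160)/2$ and let $Z$ be standard normal. Jensen's inequality in $\|Z\|^2$ gives
$$E\,160^{wY}\le Ee^{\lambda Z'(M-\mathrm I)Z}\le\exp\{\lambda\operatorname{tr}(M-\mathrm I)+2\lambda^2\|M-\mathrm I\|^2\}\le e .$$
Here we used $\|M-\mathrm I\|\le2L$ and, since $|M|=1$, $\operatorname{tr}(M-\mathrm I)\le L^2$. This proves the claim.

*The stochastic error.* Let $\mathcal F$ consist of the functions (3) occurring in $\Upsilon_k$ for which $\theta=\theta_*$ or $\theta'=\theta_*$. Because of the minimum in (3), $G$ is an envelope of $\mathcal F$.

Since $W_k$ is a fixed monotone step function, the subgraph $\{(x,y):y<\varphi(x)\}$ is a Boolean combination of a bounded number of fixed sets, sets determined by the sign of $Q$, and three sets of the form $\{d^2-s(y)^2>0\}$, where $s(y)$ is a fixed function. The polynomials involved lie in a space of dimension $O(p^k)$; for $k=1$ it is spanned by $x'\hat V^{-1}x$ and the affine functions. So $\mathcal F$ is VC-subgraph of index $O(p^k)$.

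We have $q_lw_l^2\le\hat{\mathcal I}$, $\varepsilon\le q_l$ and $\tau/N\le q_l$. Consequently
$$FG^2\le C\hat{\mathcal I},\qquad\frac{\tau w_l}{N}\le\Big(\frac{\tau\hat{\mathcal I}}{N}\Big)^{1/2},\qquad|F\varphi-P\varphi|\le2\varepsilon w_l\le\frac{2\varepsilon\hat{\mathcal I}}{q_lw_l}.$$
Thus, with probability at least $1-e^{-\tau}/3$, the empirical measure of block $k$ satisfies
$$\sup_{\mathcal F}|F_N\varphi-P\varphi|\le C\hat{\mathcal I}\hat\rho_k .$$

If $\theta=\theta_*$, then $O$ preserves $P$, so $P\varphi=0$. Hence $\min\Upsilon_k\le C\hat{\mathcal I}\hat\rho_k$. It follows that every $\varphi$ built from the minimizer $\theta$ and from $\theta'=\theta_*$ satisfies
$$P\varphi\le2C\hat{\mathcal I}\hat\rho_k .\tag{15}$$

*The signal.* Let $\theta$ be the minimizer. For $k=2$ take $O$ from part 2 of Lemma 4, and for $k=1$ take $Ox=2\hat t-x$. Let $Q(x)=\|Ox\|^2-\|x\|^2$ and $\theta'=\theta_*$. The map $O$ preserves Lebesgue measure and the weight in (3). Hence
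$$P\varphi=\int_{Q>0}W_k\big(\min\{d(x,\theta),d(x,\theta_*),d(Ox,\theta_*)\}\big)\,\{h(\|x\|)-h(\|Ox\|)\}\,dx .$$
The integrand is non-negative by (U), so we may restrict the integral to the cone provided by Lemma 4. On this cone the minimum is at least $\|x\|$. For $k=1$ this uses part 1 with $\lambda=0,1,2$.

Expand $W_k$ into its steps and apply Lemma 3 with $s=s_j$ and $s'=s_{j+1}$. With $L_k$ the error of the estimator, and recalling that $\hat b_{2j}\ge1$, we obtain
$$P\varphi\ge c\sum_{j\le l}(w_j-w_{j-1})\,q_j\min(1,L_k\hat b_{kj}).$$
Whenever $w_j>w_{j-1}$ we have $\hat b_{kj}=w_j$. Also $(w_j-w_{j-1})w_j\ge(w_j^2-w_{j-1}^2)/2$. By (14),
$$P\varphi\ge c\,\hat{\mathcal I}\min(L_k,1/w_l).$$

Together with (15), this gives $\min(L_k,1/w_l)\le C_2\hat\rho_k$, with an absolute $C_2$ that does not depend on $C_1$. Take $C_1>4C_2^2$, and large enough for the earlier steps. Then (13) gives $C_2\hat\rho_k<1/w_l$. Hence $L_k\le C_2\hat\rho_k$ and $C_2\hat\rho_2\le1$. The three exceptional events have total probability at most $e^{-\tau}$. □

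**Proof of Theorem 3** Work on the event of the preceding proof, which includes (10). By (U),
$$\omega h(s_{j+1})\le\frac{T(s_j)-T(s_{j+1})}{s_{j+1}^p-s_j^p}\le\omega h(s_j).$$
By (10), the numerator, $T(s_j)$ and $T(s_{j+1})$ are all of order $q_j$. Hence $ca(s_{j+1})\le\hat b_{2j}\le2a(s_j)$. From (8) and part 2 of (K) we get $\hat b_{kj}\asymp b_k(q_j)$. As the $q_j$ decrease geometrically,
$$\hat{\mathcal I}_{kl}\asymp\sum_{j\le l}q_j\hat b_{kj}^2\asymp\mathcal I_k(q_l),\qquad w_{kl}\gtrsim b_k(q_l).\tag{16}$$

Let $q$ attain the minimum in (6). If $q<\varepsilon$, the monotonicity of $qb_k(q)$ shows that the minimum is at least $1/b_k(\varepsilon)$, while by (9) the value at $\varepsilon$ is $\lesssim1/b_k(\varepsilon)$. So, at the cost of a constant factor, we may assume $q\ge\varepsilon$. Then $q\ge cq_J$ by the maximality of $J$, and $q\asymp q_l$ for some $l\le J$. Now (8), (9) and (16) give $\hat\rho_k\lesssim\rho_k(\varepsilon,\tau)$. Part 1 follows from Theorem 2.

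For part 2, apply these conclusions to all admissible $(\varepsilon_i,\tau_i)$. They hold simultaneously except with probability $\sum_ie^{-\tau_i}<e^{-\tau}/2$.

Ellipsoids form a VC class of index $O(p^2)$. If $c$ is small, then except with probability $e^{-\tau}/2$, the empirical probability of every ellipsoid is within $0.1$ of its probability under $P$. In that case (U) gives
$$\kappa(0,\mathrm I)\le r_{1/4}\le K^2r_{3/4}\le K^2\inf\kappa .\tag{17}$$
Since $n\ge K^2$ for small $c$, we have $(0,\mathrm I)\in\mathcal A$.

Let $j$ be the least index with $\varepsilon_j\ge\varepsilon$, and put $\tau'=\tau+\log\log(n\varepsilon+e)$. Then $\varepsilon_j\le3\varepsilon$ and $\tau_j\le C\tau'$, and $(\varepsilon_j,\tau_j)$ is admissible for small $c$. The true parameter lies in $\mathcal A\cap\bigcap_{i\ge j}\mathcal C_i$, so $(t_n,V_n)\in\mathcal C_j$.

With $\hat\rho_k$ computed at $(\varepsilon_j,\tau_j)$, the triangle inequality gives $\delta(V_n,\mathrm I)\le3C_2\hat\rho_2\le3$. The norm defined by $V_n$ is then equivalent to the Euclidean norm up to absolute constants, so $\|t_n\|\le C\hat\rho_1$. Finally $\hat\rho_k\lesssim\rho_k(\varepsilon_j,\tau_j)\lesssim\rho_k(\varepsilon,\tau')$ by (8) and (9). □

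For the lower bound we split the generator into an inner and an outer part. Given $q\le1/4$, let
$$\chi(r)=\min\{1,(T(r)/q-1)^+\},\qquad h^{\rm in}=\chi^2h,\qquad h^{\rm out}=h-h^{\rm in}.$$
Write $f^{\rm in}_{\mu,M}(x)=|M|^{1/2}h^{\rm in}(d(x,\mu,M^{-1}))$, and define $f^{\rm out}_{\mu,M}$ likewise. The outer part has a mass $m\in[q,2q]$ that does not depend on $(\mu,M)$.

**Lemma 5** *Assume (U) and (K). Let $M,M'$ be symmetric, with trace $p$ and within distance $1/2$ of $\mathrm I$. Then*
$$\Big\|\sqrt{f^{\rm in}_{\mu,M}}-\sqrt{f^{\rm in}_{\mu',M'}}\Big\|_{L^2}^2\lesssim\mathcal I_1(q)\|\mu-\mu'\|^2+\mathcal I_2(q)\|M-M'\|^2,$$
$$\big\|f^{\rm out}_{\mu,M}-f^{\rm out}_{\mu',M'}\big\|_{L^1}\lesssim qb_1(q)\|\mu-\mu'\|+qb_2(q)\|M-M'\|.$$

**Proof** Move along the segment between the two parameters, with velocity $(\dot\mu,\dot M)$. At the current point $(\mu,M)$ put $E=M^{-1/2}\dot MM^{-1/2}$. For a generator $h_*$, the derivative of the density at $x=\mu+rM^{-1/2}u$, $\|u\|=1$, is
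$$|M|^{1/2}\{\tfrac12h_*(r)\operatorname{tr}E+\tfrac12rh_*'(r)\,u'Eu-h_*'(r)\,u'M^{1/2}\dot\mu\}.\tag{18}$$
Since $\operatorname{tr}\dot M=0$, we have $|\operatorname{tr}E|=|\operatorname{tr}\{(M^{-1}-\mathrm I)\dot M\}|\le\|\dot M\|$. For uniform $u$, the variables $p\,u'Eu$ and $\sqrt p\,u'M^{1/2}\dot\mu$ therefore have second moments at most $C\|\dot M\|^2$ and $C\|\dot\mu\|^2$.

Take $h_*=h^{\rm in}$, whose square root is locally absolutely continuous on $(0,\infty)$, and put $\eta=\chi\psi+2r|\chi'|/p$. By (18), the squared $L^2$ norm of the derivative of $\sqrt{f^{\rm in}}$ is at most a constant times
$$\Big(1+\int\eta^2g\Big)\|\dot M\|^2+p\Big(\int\eta^2r^{-2}g\Big)\|\dot\mu\|^2 .$$
Now $\eta=\psi$ below $r_{1/2}$, $\eta\le(K+4)a$ between $r_{1/2}$ and $r_q$, and $\eta=0$ beyond $r_q$. The first inequality follows from part 3 of (K), $\mathcal I_2(q)\ge1/4$ and $\mathcal I_1(q)\gtrsim p/r_{1/2}^2$.

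For smooth $h_*$, the $L^1$ norm of (18) is at most
$$C\int\omega r^p\big(\|\dot M\|+\sqrt p\,\|\dot\mu\|/r\big)\,|dh_*(r)| .$$
The resulting bound on the $L^1$ distance extends to $h^{\rm out}$ by smoothing. This generator vanishes below $r_{2q}$, and
$$\int\omega r^p|dh^{\rm out}|\le\int_{r>r_{2q}}|dH|+\sup_{r\ge r_{2q}}\omega r^ph(r)\le2H(r_{2q})=4qb_2(2q).$$
Now apply (8). □

We next define the hypotheses used in the lower bound. Fix $k$ and $q\le1/4$, and put
$$q_*=\frac{p^2+\tau}{n},\qquad\sigma(q)=\Big(\frac{p^k+\tau}{n\,\mathcal I_k(q)}\Big)^{1/2}.$$
Write $x=(y,z)$, where $z$ has $p_2=\lfloor p/2\rfloor-1$ coordinates and $y$ has $p_1=p-p_2$. If $\tau>p^k$, let $D=1$. Otherwise let $D=p_1$ for $k=1$ and $D=p_1(p_1-1)/2$ for $k=2$. Define $\beta$ by
$$\beta\sqrt D=c_0\,\sigma(q),$$
where $c_0>0$ is a small constant depending on $K$. For $\xi\in\{-1,1\}^D$ define $\mu_\xi$ and a $p_1\times p_1$ matrix $B_\xi$ as follows.

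* If $k=1$, then $\mu_\xi=(\beta\xi,0)$ and $B_\xi=0$.
* If $k=2$, then $\mu_\xi=0$, and $B_\xi$ is symmetric, with entries $\beta\xi_j$ in $D$ fixed positions above the diagonal and in their mirror images, and zeros elsewhere.

For small $c_0$ we have $\|B_\xi\|\le1/4$. Let $\mathcal S$ be the space of traceless symmetric $p_2\times p_2$ matrices. For $A\in\mathcal S$ with $\|A\|\le1/4$, let $M_{\xi,A}=\operatorname{diag}(\mathrm I+B_\xi,\mathrm I+A)$. Let $P_{\xi,A}$ be the model distribution with location $\mu_\xi$ and scatter $M_{\xi,A}^{-1}$.

Give $A$ the density $\pi(A)\propto\exp(-C_3p^2\|A\|^2)$ on $\{\|A\|\le1/4\}$. The absolute constant $C_3$ is chosen so that $\|A\|\le1/8$ with probability at least $0.99$. If $\mathcal S=\{0\}$, the prior is a point mass.

**Lemma 6** *Under the assumptions of Theorem 4, let $q=c_1q_*$ for a sufficiently small absolute constant $c_1$, and let $c_0$ be small enough. If $\xi,\xi'$ differ in one coordinate, the mixtures $\int P_{\xi,A}^n\,\pi(A)dA$ and $\int P_{\xi',A}^n\,\pi(A)dA$ have affinity at least*
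$$0.9\exp\big[-Cn\mathcal I_k(q)\beta^2-(\tau/20)1\{\tau>p^2\}\big].\tag{19}$$

**Proof** The idea is to offset the change in $\xi$ by a data-dependent change in $A$ that preserves the distances of all outer observations.

Put $v=p/r_{2q}^2$ if $k=1$ and $v=1$ if $k=2$. By (5) and part 2 of (K),
$$v\lesssim v\,\mathcal I_2(q)\lesssim\mathcal I_k(q).\tag{20}$$
In particular $v\beta^2\lesssim c_0^2q_*$ is small.

*Translating the nuisance parameter.* Enlarge the sample space by $A$ and by the set $S$ of indices drawn from the outer part. Under $\xi$ the joint density is
$$p_\xi(A,S,\mathbf x)=\pi(A)\prod_{i\in S}f^{\rm out}_{\xi,A}(x_i)\prod_{i\notin S}f^{\rm in}_{\xi,A}(x_i).$$
Let $Q_{\xi,A}(x)$ be the squared Mahalanobis distance under $P_{\xi,A}$. Let $\Lambda\in\mathcal S$ be the solution of least norm of
$$z_i'\Lambda z_i=Q_{\xi,0}(x_i)-Q_{\xi',0}(x_i),\qquad i\in S,\tag{21}$$
with $\Lambda=0$ if there is no solution. It depends only on $S$ and $(x_i)_{i\in S}$. Translating $A$ by $\pm\Lambda/2$ therefore leaves the marginal densities of $\mathbf x$ unchanged. By the Cauchy–Schwarz inequality, the affinity is at least
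$$\sum_S\iint\{p_\xi(A-\Lambda/2,S,\mathbf x)\,p_{\xi'}(A+\Lambda/2,S,\mathbf x)\}^{1/2}\,dA\,d\mathbf x .\tag{22}$$

Restrict (22) to the set $\mathcal G$ on which (21) is solvable, $\|A\|\le1/8$ and $\|\Lambda\|^2\le C_4v\beta^2$. The absolute constant $C_4$ is chosen below. On $\mathcal G$ we have $\|A\pm\Lambda/2\|\le1/4$, and for $i\in S$,
$$Q_{\xi,A-\Lambda/2}(x_i)=Q_{\xi',A+\Lambda/2}(x_i)=\bar Q_A(x_i),\qquad\bar Q_A:=(Q_{\xi,A}+Q_{\xi',A})/2 .$$

Let $(\bar\mu,\bar M_A)$ be the midpoint of $(\mu_\xi,M_{\xi,A})$ and $(\mu_{\xi'},M_{\xi',A})$. Then $\bar Q_A=d^2(\cdot,\bar\mu,\bar M_A^{-1})+\beta^21\{k=1\}$. Put $\bar f_A=|\bar M_A|^{1/2}h^{\rm out}(\bar Q_A^{1/2})$, and let $\bar m$ be its mass. If $k=2$, then $\bar m=m$. If $k=1$, then
$$\bar m=\int p\omega r^{p-1}h^{\rm out}(r)(1-\beta^2/r^2)^{(p-2)/2}dr\ge me^{-v\beta^2}.$$

On $\mathcal G$, the factors in (22) are bounded below as follows.

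* The prior contributes $\pi(A)\exp(-C_3p^2\|\Lambda\|^2/4)$.
* Each $i\in S$ contributes at least $\bar f_A(x_i)e^{-Cv\beta^2}$. Indeed, the two precision matrices have midpoint $\bar M_A$ and squared distance $O(v\beta^2)$, and $\log|M|$ has bounded second derivative on $\{\|M-\mathrm I\|\le1/2\}$.
* Each $i\notin S$ contributes, after integration over $x_i$, at least $(1-m)\exp\{-C\mathcal I_k(q)\beta^2\}$. This follows from Lemma 5 and (20), since $\Lambda$ and $\mathcal G$ do not depend on $x_i$.

Using (20) and $p^2\le n$, we conclude that (22) is at least
$$\exp\{-Cn\mathcal I_k(q)\beta^2\}\,\bar P(\mathcal G).$$
Under $\bar P$, the matrix $A$ has density $\pi$, the set $S$ contains each index independently with probability $m$, and given $A$ and $S$ the $x_i$, $i\in S$, are independent with density $\bar f_A/\bar m$.

*The probability of $\mathcal G$.* If $\tau>p^2$, use only $S=\emptyset$. For $c_1\le1/160$,
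$$\bar P(\mathcal G)\ge0.99(1-2q)^n\ge0.99e^{-8c_1\tau}\ge0.99e^{-\tau/20}.$$

Suppose now that $\tau\le p^2$. With probability at least $0.98$ we have $\|A\|\le1/8$ and $|S|\le400c_1p^2$. Condition on such $A$ and $S$. If $S$ is empty, $\mathcal G$ holds. Otherwise $p^2\ge1/(400c_1)$, so $p$ is as large as we need.

Write $x_i=\bar\mu+\lambda_i(\eta_i,\zeta_i)$. Here $(\eta_i,\zeta_i)=\bar M_A^{-1/2}Z_i$ with $Z_i$ standard normal, $\lambda_i=R_i/\|Z_i\|$, and $R_i\ge r_{2q}/2$ is independent of $Z_i$. The blocks $\eta_i$ and $\zeta_i$ are independent. After relabeling coordinates, (21) becomes $\zeta_i'\Lambda\zeta_i=e_i$, with
$$e_i=\pm4\beta\,\eta_{i1}/\lambda_i\quad(k=1),\qquad e_i=\pm4\beta\,\eta_{i1}\eta_{i2}\quad(k=2).$$

Let $\Phi_i$ be the projection of $\zeta_i\zeta_i'$ on $\mathcal S$, and let $\Delta_i$ be its distance from the span of the other $\Phi_j$. Given the others, $\Delta_i$ is the norm of the projection of $\zeta_i\zeta_i'$ on a fixed space of symmetric matrices of dimension at least $\dim\mathcal S-|S|\ge p^2/10$. Every unit matrix $E$ in this space has $\operatorname{Var}(\zeta_i'E\zeta_i)\ge c$. So the conditional second moment of $\Delta_i$ is at least $cp^2$.

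The gradient of $\Delta_i$ with respect to $Z_i$ has norm at most $C\|Z_i\|$. By the Poincaré inequality, its conditional fourth central moment is at most $Cp^2$. Hence $\Pr(\Delta_i<c'p)\le Cp^{-2}$ for an absolute $c'>0$. Also $\Pr(\|\zeta_i\|^2>4p)\le Cp^{-2}$. If $c_1$ is small, a union bound shows that, with probability at least $0.99$,
$$\Delta_i\ge c'p\quad\text{and}\quad\|\zeta_i\|^2\le4p\qquad\text{for all }i\in S.$$

Condition on such $\zeta_i$. The $\Phi_i$ are linearly independent, and $\Lambda=\sum e_i\Phi_i^*$, where the dual basis of their span satisfies $\|\Phi_i^*\|=1/\Delta_i$. The $e_i$ are conditionally independent, with variances at most $Cv\beta^2$. Their means vanish if $k=1$ or $D=1$. Otherwise, let $\bar B=(B_\xi+B_{\xi'})/2$. Since $\bar B_{12}=0$,
$$|E\eta_{i1}\eta_{i2}|=\big|\{\bar B(\mathrm I+\bar B)^{-1}\bar B\}_{12}\big|\le2p\beta^2\le C/p .$$
In all cases, therefore,
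$$E\|\Lambda\|^2\le\sum_{i\in S}\frac{\operatorname{Var}e_i}{\Delta_i^2}+\Big(\sum_{i\in S}\frac{|Ee_i|}{\Delta_i}\Big)^2\le Cv\beta^2 .$$
By Markov's inequality, $\|\Lambda\|^2\le C_4v\beta^2$ with conditional probability at least $0.99$ when $C_4$ is large. Thus $\bar P(\mathcal G)\ge0.9$. □

**Proof of Theorem 4** On $[q_*,1/4]$ the function $\sigma(q)$ is increasing and $\gamma(q)=\varepsilon/\{qb_k(q)\}$ is non-increasing. Both are continuous, and $\rho_k=\min(\sigma+\gamma)$.

From an estimate $(t,V)$, estimate $\xi$ by the signs of the corresponding entries of $t$ if $k=1$, or of $V^{-1}$ if $k=2$. If $j$ signs are wrong, then the error relative to the parameter of $P_{\xi,A}$ satisfies
$$L_k\ge c\beta\sqrt j .\tag{23}$$
This is clear for $k=1$. For $k=2$, note that $\Gamma^{-1}=M_{\xi,A}/|M_{\xi,A}|^{1/p}$, that $\|V^{-1}-\Gamma^{-1}\|\le CL_2$ when $L_2\le1$, and that $\beta\sqrt D\le1$.

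*Case 1: $\gamma(1/4)\ge\sigma(1/4)$.* Then $\rho_k\le8\varepsilon/b_k(1/4)$. In this case take instead $D=1$, $A=0$ and $\beta=c_0\varepsilon/b_k(1/4)$. By Lemma 5 with $q=1/4$ and (9), the two distributions are within total variation distance $Cc_0\varepsilon\le\varepsilon$. So one distribution $F$ lies in both neighborhoods. For one of the two parameters, the sign is wrong with probability at least $1/2$ under $F$, and (23) gives the result.

*Case 2: $\gamma(q)=\sigma(q)$ for some $q\in[q_*,1/4]$.* Then $\rho_k\le2\sigma(q)$. Use the hypotheses constructed with this $q$ and $A=0$, and let $F_\xi$ have density
$$f^{\rm in}_{\mu_\xi,M_{\xi,0}}+f^{\rm out}_{0,\mathrm I}.$$
By Lemma 5, its total variation distance from $P_{\xi,0}$ is at most $Cqb_k(q)\beta\sqrt D=Cc_0\varepsilon\le\varepsilon$. By the same lemma, neighboring $F_\xi^n$ and $F_{\xi'}^n$ have affinity at least $\exp\{-Cn\mathcal I_k(q)\beta^2\}$.

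*Case 3: $\gamma(q_*)\le\sigma(q_*)$.* Take $q=c_1q_*$. Then $\rho_k\le2\sigma(q_*)\lesssim\sigma(q)$ by (9). Use the uncontaminated mixtures of Lemma 6.

These cases are exhaustive. In Cases 2 and 3 we have $\beta\sqrt D\gtrsim c_0\rho_k$, and neighboring hypotheses have affinity at least (19). We finish with the arguments of Assouad and Le Cam [22].

If $\tau\le p^k$, then $n\mathcal I_k(q)\beta^2\le Cc_0^2$, so the affinities are at least $0.8$ for small $c_0$. With $\xi$ uniform, each sign is wrong with probability at least $0.2$. Hence at least $D/10$ signs are wrong with probability at least $1/9>e^{-\tau}$.

If $\tau>p^k$, then $D=1$ and $n\mathcal I_k(q)\beta^2\le2c_0^2\tau$. The affinity is at least $0.9e^{-\tau/10}$ for small $c_0$. So the sign is wrong with probability at least $0.2e^{-\tau/5}>e^{-\tau}$.

By (23), in both situations $L_k\ge c\rho_k$ with probability greater than $e^{-\tau}$, on average over $\xi$ and $A$. The same is therefore true for some value of $(\xi,A)$. □

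**Proof of Theorem 5** As in the proof of Theorem 3, with probability tending to one, (17) holds and (4) and (16) hold for all admissible $(\varepsilon_i,\tau_i)$. Both $\mathcal I_1(0)$ and $\mathcal I_2(0)$ are finite. So (2) and (16) give $\hat\rho_k\ge c_h(\tau/n)^{1/2}$ uniformly in $i$, with $c_h>0$ depending on the generator.

The errors of $\tilde\theta$ are $O_P(n^{-1/2})$, which is negligible compared with these radii. The regions $\mathcal C_i$ were defined with twice the radii in (4), so $\tilde\theta\in\bigcap_{i\ge0}\mathcal C_i$ with probability tending to one.

Consistency and (17) also give $\kappa(\tilde\theta)\le2r_{1/4}\le n\inf\kappa$ with probability tending to one, so that $\tilde\theta\in\mathcal A$. On these events $\tilde\theta\in\mathcal D$, and hence $(t_n,V_n)=\tilde\theta$. □
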